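# Listing the Models of Exact Satisfiability When Every Variable Is Heavy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a formula in the Exact Satisfiability problem, XSAT, is an assignment that makes exactly one literal true in every clause. Call a variable *$d$-heavy* if it lies in $d$ clauses, no two of which share another variable. We ask how many models a formula on $n$ variables can have when every variable is $d$-heavy, and how fast they can be listed.

We show that there are at most $9^{n/(3d+3)}$ models, and we give a DPLL algorithm that lists them in $O^*(9^{n/(3d+3)})$ time and polynomial space. The bound is attained for every odd $d$. For even $d$ there are formulas with $9^{n/(3d+4)}$ models. The analysis uses a nonstandard measure, defined for all formulas by a linear program. If moreover there are no negations and no two clauses share two variables, we lower the bound to $1.5314^{n/d}$, against a lower bound of $1.489^{n/d}$ for even $d$.

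## 1 Introduction

XSAT asks whether a CNF formula has an assignment with exactly one true literal in each clause. It is NP-complete [15], but it is solvable in polynomial time when no variable is *heavy*, that is, when no variable occurs three or more times [8]. Hoi's $O(1.1674^n)$ algorithm [5] is organised around this fact. It first removes negations, then ensures that no two clauses share two variables, and then branches until no heavy variable is left.

From this point of view, heavy variables are the source of hardness. But a variable whose clauses do not overlap elsewhere is also tightly constrained, since changing its value changes a different variable in each of those clauses. This raises the following question.

> How many models can a formula have if every variable lies in $d$ clauses that overlap only in that variable? How fast can a DPLL algorithm list them?

For $d=1$ the answer is $3^{n/3}$, as in the theorem of Moon and Moser [9]. For larger $d$, the closest results we know concern graphs, and apply only to formulas without negations. In such a formula, join two variables if they share a clause. Every model is then an independent set with at least $d$ neighbours of each vertex outside it. Nagy [10] showed that there are $O(2^{n/(d+1)})$ such sets for $d\ge2$. Gerbner et al. [3] improved this for $d\geq 3$, to a bound below $O(1.98^{n/d})$. Formulas without overlaps have also been studied in [12,16], with subexponential algorithms for some classes in which nearly all pairs of clauses meet. To our knowledge, the question above has not been considered for general formulas.

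In this paper, we prove that there are at most
$$9^{\,n/(3d+3)}$$
models, whatever the signs and clause lengths, and we list them within a polynomial factor of this bound. For odd $d$ the bound is attained, so the algorithm is optimal up to that factor. In particular, if every variable is heavy and no two clauses share two variables, the maximum number of models is exactly $3^{n/6}$ when $6$ divides $n$. Since $9^{1/3}>2$, Nagy's bound fails once negations are allowed. For formulas with neither negations nor overlaps, such as those that reach the last branching rule of [5], we prove the bound $1.5314^{n/d}$.

Recently, Chen, Jiang and Zhu [1] showed that the models of any XSAT formula can be counted in $2^{O(n\log\log n/\sqrt{\log n})}$ time, up to a polynomial factor. For fixed $d$ their algorithm decides and counts faster than ours, though it does not list. Our bound is the smaller one even for these tasks when $d=\omega(\sqrt{\log n}/\log\log n)$, and it is polynomial when $d=\Omega(n/\log n)$.

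## 2 Preliminaries

This section collects the branching vectors, the definitions and the measure used in the analysis.

### 2.1 Branching factor and vector

We use the standard analysis of search trees [2,6], and $O^*$ hides factors polynomial in the input length. Throughout, let
$$\beta=9^{1/3}=2.0800\ldots$$
Call a vector $(\Delta_1,\dots,\Delta_r)$ *good* if $\sum_i\beta^{-\Delta_i}\le1$, that is, if its branching factor is at most $\beta$. Suppose that a nonnegative measure starts at $\mu$, never increases, and drops by a good vector at every branching. By induction, the search tree has at most $\beta^\mu$ leaves.

The good vectors of a given length form a convex set, which is closed under permuting and increasing entries. We need the following ones.

| Vector | $\sum_i\beta^{-\Delta_i}$ |
|---|---|
| $(2/3,\,4/3)$ | less than $0.991$ |
| $(1/2,\,5/3)$ | less than $0.989$ |
| $(4/3,\,4/3,\,2)$ | less than $0.985$ |
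| $(k/2,\dots,k/2)$, with $k\ge3$ entries | $k\,3^{-k/3}\le1$ |

### 2.2 Definitions

A formula $\varphi$ consists of $n$ variables and a list of clauses. A clause is a nonempty set of literals on distinct variables. It is *long* if it has at least three literals. We write $\deg(x)$ for the number of clauses containing $x$ or $\neg x$. Two variables are *neighbours* if they share a clause.

**Definition 1.** Let $d\ge1$. A variable is *$d$-heavy* if it occurs, with either sign, in $d$ clauses of which no two have another variable in common. A formula is *linear* if any two clauses share at most one variable. It is *monotone* if it has no negative literal.

In a linear formula, $x$ is $d$-heavy exactly when $\deg(x)\ge d$.

**Definition 2.** Let $\Rightarrow$ be the least relation on the literals of $\varphi$ with the following properties.

- (I1) It is reflexive and transitive, and $u\Rightarrow v$ implies $\neg v\Rightarrow\neg u$.
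- (I2) If $u$ and $v$ are distinct literals of a clause, then $u\Rightarrow\neg v$.
- (I3) If $v$ is in a clause $C$, and $u\Rightarrow\neg v'$ for all $v'\in C-\{v\}$, then $u\Rightarrow v$.

A literal $u$ *fails* if $u\Rightarrow\neg u$. Literals $u$ and $v$ are *linked* if $u\Rightarrow v$ and $v\Rightarrow u$.

This is unit propagation closed under contraposition, and it can be computed in polynomial time. If $u\Rightarrow v$, then every model that makes $u$ true makes $v$ true. If $u\Rightarrow v$ and $u\Rightarrow\neg v$, then $u$ fails by (I1).

**Example 1.** In the clause $(a\vee b)$, the literals $a$ and $\neg b$ are linked. In the clause $(a)$, the literal $\neg a$ fails.

**Definition 3.** Let $u$ be a literal that does not fail. The formula $\varphi[u]$ is obtained as follows. Set every $v$ with $u\Rightarrow v$ to true. Drop the clauses with a true literal, delete the false literals from the other clauses, and remove the assigned variables.

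By (I2), each dropped clause is fully assigned and has exactly one true literal. By (I3), every other clause keeps at least two literals. So the models of $\varphi[u]$ correspond one-to-one to the models of $\varphi$ in which $u$ is true. Moreover, *a surviving variable loses none of its clauses*.

### 2.3 A nonstandard measure

In [5], the weight of a variable depends on the 3-literal clauses around it. Our weights come from a linear program, in which a variable may be light if it has many clauses that overlap little.

**Definition 4.** Weights $w(x)\ge0$ on the variables are *admissible* if there are numbers $\theta_{x,C}\ge0$, one for each variable $x$ and each clause $C$ in which it occurs, such that:

- (M1) $w(x)+\sum_C\theta_{x,C}\ge1$ for every variable $x$.
- (M2) For all variables $x\neq y$, the sum of $\theta_{x,C}$ over the clauses in which both occur is at most $w(y)$.

The measure $\mu(\varphi)$ is the minimum of $\sum_xw(x)$ over all admissible weights.

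The weights $w\equiv1$ are always admissible, and optimal rational weights can be found in polynomial time. Since surviving variables keep their clauses, weights that are admissible for $\varphi$ remain admissible for $\varphi[u]$.

**Lemma 1.** *If every variable is $d$-heavy, then $\mu(\varphi)\le n/(d+1)$. If every variable has degree at least $d$, and any two variables share at most $\lambda\geq1$ clauses, then $\mu(\varphi)\le\lambda n/(d+\lambda)$.*

*Proof.* In the first case, take $w\equiv1/(d+1)$. Let $\theta_{x,C}=1/(d+1)$ on $d$ clauses witnessing that $x$ is $d$-heavy, and let it be $0$ on the others. In the second case, take $w\equiv\lambda/(d+\lambda)$ and $\theta\equiv1/(d+\lambda)$. ∎

A literal has the weight of its variable, and $w(A)$ denotes the total weight of a set $A$ of literals. Passing from $\varphi$ to $\varphi[u]$ lowers the total weight of the variables by
$$\Delta(u)=w(\{v:u\Rightarrow v\}).$$

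## 3 Algorithm

We compute optimal weights once, at the start. The relation $\Rightarrow$ and the numbers $\Delta(u)$ are recomputed in each call. A call executes the first line that applies.

**Algorithm:** $LIST$
**Input:** A formula $\varphi$ with admissible weights
**Output:** All models of $\varphi$

1. If no variable is left, output the assignment made along the current path.
2. If both literals of some variable fail, return.
3. If a literal $u$ fails, call $LIST(\varphi[\neg u])$.
4. Suppose that some literal $u$ satisfies one of the following:
   - (a) $\Delta(u)\ge2/3$ and $\Delta(\neg u)\ge2/3$;
   - (b) $\Delta(u)\ge5/3$ and $\Delta(\neg u)\ge1/2$.

   Then call $LIST(\varphi[u])$ and $LIST(\varphi[\neg u])$.
5. Call a literal $u$ *strong* if $\Delta(u)>4/3$. Choose a strong literal $x$ with $\Delta(x)$ minimum and, subject to this, with $|\{v:x\Rightarrow v\}|$ minimum. Among the long clauses containing the literal $x$, choose a shortest one, $C$. Call $LIST(\varphi[u])$ for each $u\in C$.

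Lines 1 to 3 are simplification rules, and they do not increase the total weight. Line 4 branches on a variable and Line 5 on a clause. Lemma 4 shows that the choices in Line 5 exist. Each branching partitions the models, so every model is output exactly once.

Unlike the algorithm of [5], ours never merges linked variables and never applies resolution. Either step could create overlaps and violate (M2).

## 4 Analysis of Algorithm

We show that Lines 4 and 5 have good branching vectors. When these lines are reached no literal fails, and we assume this in Lemmas 2 to 7. In particular, there is no 1-literal clause.

For a literal $u$ on the variable $y$, define:

- $Z(u)=\{v:v\Rightarrow u\}$ and $z(u)=w(Z(u))$;
- $L(u)$, the set of literals linked to $u$, including $u$, and $t(u)=w(L(u))$;
- $p(u)$, the sum of $\theta_{y,C}$ over the long clauses $C$ that contain the literal $u$.

By (I1), we have $z(u)=\Delta(\neg u)$ and $t(u)=t(\neg u)$. Also $t(u)\le z(u)$.

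**Lemma 2.** *Let $u$ be a literal.*

1. *In a long clause containing $u$, all the other literals lie in $Z(\neg u)-L(\neg u)$.*
2. *If every long clause containing $u$ has at least $k$ literals, then $\Delta(u)\ge t(u)+(k-1)p(u)$.*
3. *$p(u)\ge1-\frac12\big(z(u)+t(u)\big)\ge1-z(u)$.*
4. *$\Delta(u)+\Delta(\neg u)\ge2$.*

*Proof.* Let $y$ be the variable of $u$.

(1) Let $u,v,v'$ be distinct literals of a clause. Then $v\in Z(\neg u)$ by (I2). If also $\neg u\Rightarrow v$, then $v'\Rightarrow\neg u\Rightarrow v\Rightarrow\neg v'$, and $v'$ fails.

(2) Sum $\theta_{y,C}(|C|-1)$ over the long clauses containing $u$. The sum is at least $(k-1)p(u)$. By part 1 and (M2), it is at most $w(Z(\neg u)-L(\neg u))=\Delta(u)-t(u)$.

(3) If $y$ occurs in a 2-literal clause, then the other variable of that clause has a literal in $L(u)$. By (M2), these clauses contribute at most $t(u)-w(y)$ to the sum in (M1). Hence
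$$t(u)+p(u)+p(\neg u)\ge1.$$
Part 2, for $\neg u$ and $k=3$, gives $p(\neg u)\le\frac12(z(u)-t(u))$. The claim follows.

(4) By parts 2 and 3, $\Delta(u)\ge t(u)+2p(u)\ge2-z(u)$. ∎

### 4.1 Line 4 of the algorithm

**Lemma 3.** *The branching vector of Line 4 is good.*

*Proof.* In case (a), both entries are at least $2/3$, and their sum is at least $2$ by Lemma 2(4). So the vector dominates a point of the segment from $(2/3,4/3)$ to $(4/3,2/3)$. In case (b), it dominates $(5/3,1/2)$. ∎

### 4.2 Line 5 of the algorithm

Now Line 4 does not apply. By case (a) and Lemma 2(4), every variable has exactly one strong literal $u$, and this literal has $z(u)<2/3$. So the literal $x$ of Line 5 exists.

A clause containing the negation of a strong literal could give a branch with almost no decrease in weight. The choice of $x$ avoids such clauses.

**Lemma 4.** *The literal $x$ lies in a long clause. Every literal $u$ of such a clause has $\Delta(u)\ge\Delta(x)$.*

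*Proof.* By Lemma 2(3), $p(x)\ge1-z(x)>0$, so there is a long clause containing $x$.

Let $u\ne x$ be a literal of such a clause. Since $x\Rightarrow\neg u$, every literal implied by $\neg u$ is implied by $x$. On the other hand, $\neg u\Rightarrow x$ would link $u$ to $\neg x$, contrary to Lemma 2(1). Thus $\Delta(\neg u)\le\Delta(x)$, and $\neg u$ implies strictly fewer literals than $x$. By the choice of $x$, the literal $\neg u$ is not strong. Therefore $u$ is strong, and $\Delta(u)\ge\Delta(x)$. ∎

Let $k$ be the length of the chosen clause $C$. We treat $k\ge4$ first.

**Lemma 5.** *If $k\ge4$, the branching vector of Line 5 is good.*

*Proof.* Parts 2 and 3 of Lemma 2 give
$$\Delta(x)\ge\big(t(x)+2p(x)\big)+(k-3)p(x)\ge1+(k-2)\big(1-z(x)\big).$$
Since $z(x)<2/3$, we get $\Delta(x)>5/3$. Case (b) of Line 4 does not apply, so $z(x)<1/2$. The same inequality now gives $\Delta(x)>k/2$. By Lemma 4, the branching vector dominates $(k/2,\dots,k/2)$. ∎

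For $k=3$ we would like a decrease of $3/2$ in each branch, but we only know that each exceeds $4/3$. The next lemma is the main step. It shows that a deficit in one branch is repaid twice over by the other two.

**Lemma 6.** *Every 3-literal clause $(x_1\vee x_2\vee x_3)$, with literals of any signs, satisfies*
$$2\Delta(x_1)+\Delta(x_2)+\Delta(x_3)\ge6.$$

*Proof.* Write $z_i=z(x_i)$ and $t_i=t(x_i)$.

The sets $L(\neg x_2)$, $Z(x_1)$ and $Z(x_3)$ are contained in $Z(\neg x_2)$, and they are pairwise disjoint. Indeed, a literal in $Z(x_1)\cap Z(x_3)$ would imply both $x_3$ and $\neg x_3$, and would fail. A literal in $L(\neg x_2)\cap Z(x_i)$, with $i\in\{1,3\}$, would link $x_i$ to $\neg x_2$, contrary to Lemma 2(1). Let $R$ be the rest of $Z(\neg x_2)$. Then
$$\Delta(x_2)=t_2+z_1+z_3+w(R).\tag{1}$$

Give price $1$ to each literal of $R\cup L(x_3)$, price $1/2$ to each literal of $Z(x_3)-L(x_3)$, and price $0$ to all other literals. We claim that in every long clause $C'$ containing $x_2$, the literals other than $x_2$ have total price at least $1$.

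Suppose not. By Lemma 2(1), these literals lie in $Z(x_1)\cup Z(x_3)\cup R$. None is in $R\cup L(x_3)$, and at most one is in $Z(x_3)$. Note that $x_3$ implies the negation of $x_2$ and of every literal in $Z(x_1)$.

- **Case 1: no literal of $C'$ is in $Z(x_3)$.** Then (I3) gives $x_3\Rightarrow x_2$. So $x_3$ fails, a contradiction.
- **Case 2: exactly one literal $v$ of $C'$ is in $Z(x_3)$.** Then (I3) gives $x_3\Rightarrow v$. So $v\in L(x_3)$, a contradiction.

This proves the claim. Let $y$ be the variable of $x_2$. Multiply the claim by $\theta_{y,C'}$, sum over $C'$, and apply (M2) to each priced literal. This gives
$$p(x_2)\le w(R)+\tfrac12(z_3+t_3).$$
By Lemma 2(3), it follows that $w(R)\ge1-\frac12(z_2+t_2)-\frac12(z_3+t_3)$. Substituting in (1),
$$\Delta(x_2)\ge1+z_1-\tfrac12(z_2-t_2)+\tfrac12(z_3-t_3).$$

The same inequality holds with the indices $2$ and $3$ exchanged. When we add the two, the last two terms cancel, leaving
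$$\Delta(x_2)+\Delta(x_3)\ge2+2z_1.$$
Finally, $z_1\ge2-\Delta(x_1)$ by Lemma 2(4). ∎

**Lemma 7.** *If $k=3$, the branching vector of Line 5 is good.*

*Proof.* Let the vector be $(a,b,c)$, with $a=\Delta(x)$. By Lemma 4, $b,c\ge a>4/3$. If $a\ge3/2$, the vector dominates $(3/2,3/2,3/2)$.

Otherwise, $(a,a,6-3a)$ lies on the segment from $(4/3,4/3,2)$ to $(3/2,3/2,3/2)$, so it is good. Hence $(a,6-3a,a)$ is good as well. We have $b,c\ge a$, and $b+c\ge6-2a$ by Lemma 6. So $(a,b,c)$ dominates a point of the segment between these two good vectors. ∎

Every recursive call removes a variable, so the search tree has depth at most $n$. The work at each node is polynomial. Combining Lemmas 1, 3, 5 and 7, we obtain the main result.

**Theorem 1.** *Every formula $\varphi$ has at most $9^{\mu(\varphi)/3}$ models, and $LIST$ outputs them in $O^*(9^{\mu(\varphi)/3})$ time and polynomial working space. In particular:*

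1. *If every variable is $d$-heavy, these bounds are at most $9^{n/(3d+3)}$ and $O^*(9^{n/(3d+3)})$.*
2. *If every variable has degree at least $d$, and any two variables share at most $\lambda\geq1$ clauses, the same holds with $d/\lambda$ in place of $d$.*

## 5 Tightness of the Analysis

Only the vector $(3/2,3/2,3/2)$ in our table has branching factor exactly $\beta$. It is realised by a 3-literal clause whose variables are replaced by groups of linked copies.

**Theorem 2.** *Let $d\ge1$ and $m=\lceil3(d+1)/2\rceil$, and let $n$ be a multiple of $m$. There is a linear formula on $n$ variables, all of degree $d$, with exactly $3^{n/m}$ models. This number is $9^{n/(3d+3)}$ for odd $d$ and $9^{n/(3d+4)}$ for even $d$.*

*Proof.* Let $a=\lfloor(d+1)/2\rfloor$ and $b=\lceil(d+1)/2\rceil$, so that $a+b=d+1$ and $a+2b=m$. Take three groups of variables: $x_i$ for $0\le i<a$, $y_j$ for $j\in\mathbb Z_b$, and $z_j$ for $j\in\mathbb Z_b$. The clauses are:

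- $(x_i\vee y_j\vee z_{i+j})$, for all $i$ and $j$;
- one clause $(u\vee\neg v)$ for each unordered pair of variables $u,v$ in the same group.

Any two variables of a 3-literal clause determine the third, so the formula is linear. Each $x_i$ has degree $b+(a-1)=d$. Each $y_j$ and each $z_j$ has degree $a+(b-1)=d$.

The 2-literal clauses say that each group is constant. The 3-literal clauses then say that exactly one group is true. So there are three models, and we take $n/m$ disjoint copies. ∎

Thus the bound of Theorem 1(1) is attained for odd $d$, and the base $9^{1/3}$ in terms of $\mu$ cannot be lowered.

The 2-literal clauses are not essential here. Take at least $d$ copies, and new variables $s_c$, $c\in\mathbb Z_b$, common to all of them. Add $s_{i+j}$ to each 2-literal clause whose variables have indices $i$ and $j$, and discard any unused $s_c$. The formula is still linear, every clause has three literals, and every degree is at least $d$. Each old model extends by setting all $s_c=0$. At most $d$ variables were added, which changes the bound of Theorem 1(1) by a factor of less than $\beta$.

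## 6 Formulas without Negation

Negations are essential in Theorem 2. We now show that monotone linear formulas have fewer models when $d\geq2$.

We expose the clauses in random order, as in Radhakrishnan's proof of Brégman's theorem [13] and its extension by Linial and Luria [7]. As in [11,14], we bound from below the probability that a random procedure finds a given model. We use Harris's inequality [4] in the following form: if $f_1,\dots,f_r$ are bounded, nonnegative, coordinatewise nonincreasing functions of independent real random variables, then $\mathbb E\prod_i f_i\ge\prod_i\mathbb Ef_i$.

The procedure $SAMPLE$ goes through the clauses in uniformly random order. It skips a clause that already has a true variable. Otherwise it picks an unassigned variable of the clause uniformly at random, sets it to $1$, and sets its neighbours to $0$. If there is no such variable, it aborts.

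We first prove an estimate for a single clause. Let
$$\gamma=\tfrac14\left(\ln2+\tfrac12\ln3+\tfrac13\ln4\right)=0.4261\ldots,\qquad e^\gamma=2^{5/12}\,3^{1/8}<1.5314.$$
Let $E_1,\dots,E_r$ be independent exponential variables of mean $1$. For $b\in[0,\infty)^r$, put
$$J(b)=\mathbb E\int_0^\infty\ln\big(1+|\{i:b_iE_i\ge t\}|\big)\,dt.$$
Note that $J(cb)=cJ(b)$ for $c\ge0$.

**Lemma 8.** *If $b\in[0,1]^r$ and $\rho\ge1$, then $J(b)\le\gamma\big(1/\rho+\rho\sum_ib_i\big)$.*

*Proof.* The integral equals $\sum_j\ln(1+1/j)\,Y_j$, where $Y_1\ge\dots\ge Y_r$ are the numbers $b_iE_i$ in order. Since the coefficients decrease, this is the maximum of the corresponding sums over all orderings. Hence $J$ is convex, and it suffices to consider a $0/1$ vector $b$, with $j$ ones.

The case $j=0$ is trivial, so let $j\ge1$. For $1\le i\le j$, the set in the integral has size $i$ for an expected time of $1/i$. Thus
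$$J(b)=\sum_{i=1}^j\frac{\ln(1+i)}i.$$
For $j=1,2,3$, the ratio $J(b)/(j+1)$ is $0.346\ldots$, $0.414\ldots$ and $\gamma$. Every later term of the sum is at most $(\ln5)/4<\gamma$. So $J(b)\le\gamma(1+j)\le\gamma(1/\rho+\rho j)$. ∎

**Theorem 3.** *Let $\varphi$ be monotone and linear, with every degree at least $d\geq1$. Then $SAMPLE$ outputs any given model with probability at least $e^{-\gamma n/d}$. Hence $\varphi$ has at most $1.5314^{n/d}$ models.*

*Proof.* Fix a model, and let $S$ be its set of true variables. For a clause $C$, let $v(C)$ be its variable in $S$, and let $D_C=\deg(v(C))$. Order the clauses by independent exponential times $T_C$ of mean $1$. We follow the run in which every choice agrees with $S$.

Let $u\notin S$. Its neighbours in $S$ are the variables $v(C)$ with $u\in C$, and these are distinct by linearity. So the number of clauses containing one of them is
$$R_u=\sum_{C\ni u}D_C\ge d^2.$$
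The variable $u$ is set to $0$ at the earliest time $\tau_u$ of these clauses. This time is exponential with mean $1/R_u$.

Let $N_C(t)=|\{u\in C-S:\tau_u\ge t\}|$. If $C$ is skipped, then $N_C(T_C)=0$. Otherwise the procedure chooses among $1+N_C(T_C)$ variables. By Jensen's inequality,
$$-\ln\Pr[S\text{ is output}]=-\ln\mathbb E\prod_C\frac1{1+N_C(T_C)}\le\sum_C\mathbb E\ln\big(1+N_C(T_C)\big).\tag{2}$$

Fix $C$, and define $N'(t)$ like $N_C(t)$ but ignoring the time $T_C$. Then $N'$ is independent of $T_C$. Moreover, $N_C(t)=N'(t)$ for $t\le T_C$, and $N_C(t)=0$ for $t>T_C$. Therefore
$$\mathbb E\ln\big(1+N_C(T_C)\big)=\int_0^\infty e^{-t}\,\mathbb E\ln\big(1+N'(t)\big)\,dt=\int_0^\infty\mathbb E\ln\big(1+N_C(t)\big)\,dt.\tag{3}$$

Each event $\tau_u\ge t$ is increasing in the times of the clauses. By Harris's inequality, for $s>0$, the value of $\mathbb E\,e^{-sN_C(t)}$ is at least what it would be if the $\tau_u$ were independent. Since
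$$\ln(1+N)=\int_0^\infty\big(1-e^{-sN}\big)\frac{e^{-s}}s\,ds,$$
the right side of (3) is at most its value for independent $\tau_u$. That value is $J(b)/d^2$, where $b_u=d^2/R_u\le1$ for $u\in C-S$. Lemma 8, with $\rho=D_C/d$, now gives
$$\mathbb E\ln\big(1+N_C(T_C)\big)\le\frac\gamma d\left(\frac1{D_C}+\sum_{u\in C-S}\frac{D_C}{R_u}\right).$$

Sum this over all clauses. The terms $1/D_C$ add up to $|S|$. For each $u\notin S$, the terms $D_C/R_u$ add up to $1$. So the right side of (2) is at most $\gamma n/d$. The probabilities of the different models add up to at most $1$, which gives the bound on their number. ∎

For a lower bound, we realise the graphs of [3, Theorem 8] by linear formulas.

**Example 2.** Let $d=2b$. Place $b$ variables in each cell of a $3\times3$ grid. For each row and each column, call the variables of its three cells $x_i$, $y_i$ and $z_i$, and take the clauses $(x_i\vee y_j\vee z_{i+j})$ for $i,j\in\mathbb Z_b$. This formula is monotone and linear, and every degree is $d$. Each of the six permutation matrices gives a model. So disjoint copies have at least $6^{2n/(9d)}>1.489^{n/d}$ models.

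To conclude, a formula whose variables are all $d$-heavy has at most $9^{n/(3d+3)}$ models. Two branching rules suffice to list them within a polynomial factor of this bound, and the bound is exact for odd $d$. We leave three questions open.

1. For even $d$, is the correct base $\max\{2^{1/(d+1)},9^{1/(3d+4)}\}$? The first term comes from groups of $d+1$ pairwise linked variables.
2. Does every linear formula have at most $\prod_x9^{1/(3\deg(x)+3)}$ models?
3. Can the constant in Theorem 3 be lowered to $6^{2/9}$?
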